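# Least Favorable Sources for Discreteness-Aware Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which source with $L$ symbols requires the most measurements under discreteness-aware approximate message passing (DAMP). We consider noise-free i.i.d. Gaussian measurements in the large system limit, where state evolution describes the algorithm. For soft thresholding DAMP with real symbols, we characterize the least favorable distribution for every $L$. It is not uniform when $L\ge3$, and its measurement ratio lies between $1-2\pi/(L+1)^2$ and $1-2\pi/(L+4)^2$. For Bayes optimal DAMP with symbols in $\mathbb R^d$, we show that the worst-case ratio is $1-\Theta(L^{-2/d}\log L)$ for fixed $d$ as $L\to\infty$, with constants governed by sphere packing. The leading constant is determined for $d=1,8,24$ and, using a recent preprint on circle packing, for $d=2$. In these dimensions it is attained by weighted pieces of the integer, $E_8$, Leech, and hexagonal lattices, respectively. Equivalently, we find the exact asymptotics of the minimum Fisher information of an $L$-component Gaussian location mixture in these four dimensions.**

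***Index Terms*—discrete-valued vector reconstruction, approximate message passing, least favorable distribution, Fisher information, sphere packing.**

## I. Introduction

Many detection problems in communications amount to recovering a vector over a finite alphabet from fewer linear measurements than unknowns. Overloaded multiple-input multiple-output (MIMO) detection and multiuser detection are typical cases. For a low-complexity detector, a basic figure of merit is the smallest ratio $\Delta$ of measurements to unknowns at which it succeeds.

For $L$ equiprobable real symbols, a convex method reaches $\Delta=1-1/L$ [2]. Hayakawa and Hayashi [1] treated arbitrary probabilities by combining sum-of-absolute-value (SOAV) optimization [3] with approximate message passing [4]. They computed the threshold of the resulting algorithm, soft thresholding DAMP, under a concavity condition. They also gave a Bayes optimal version, whose threshold depends on the positions of the symbols as well. Thresholds of the latter kind were studied for given complex constellations in [5].

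These results evaluate one source at a time. In this paper, we fix only the number of symbols and look for the hardest source. The answer tells us how many measurements discreteness alone is guaranteed to save. The uniform distribution has the largest entropy, so one might expect the saving to be $1/L$. It is in fact much smaller:

$$
1-\Delta\sim\frac{2\pi}{L^2}\quad\text{(soft thresholding)},\qquad 1-\Delta\sim\frac{2\log L}{L^2}\quad\text{(Bayes optimal)}.
$$

For complex and vector symbols, the Bayes optimal problem leads to sphere packing. All of these statements concern noise-free state evolution for DAMP and are not information-theoretic limits.

The link between thresholds and minimax denoising is due to [4], [6]. In our setting, it reduces the Bayes optimal problem to minimizing the Fisher information of a mixture of $L$ unit Gaussians. The closest result is by Barletta and Dytso [7], who proved the lower bound $\pi^{-2}L^{-2}\log L$ on the line and lower bounds of order $L^{-2/d}$ in $\mathbb R^d$. We raise the asymptotic constant $\pi^{-2}$ to $2$, gain a factor $\log L$ for every $d\ge2$, and give constructions of the same order. The constants match for $d=1,2,8,24$, where the case $d=2$ uses the preprint [14].

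Three earlier ideas enter the proof. Positive definite kernels are applied to the characteristic function of the source in [7]. Cohn–Elkies functions [8] are used with space and frequency interchanged in [9], to bound exact spectral gaps of stationary point processes. Squared Dirichlet eigenfunctions appear as asymptotically least favorable priors for a bounded normal mean in [10]. Our main new step is to show that small Fisher information creates an approximate spectral gap of the sharp radius in most *posterior* distributions. This makes the packing argument local, so that it can be combined with the Faber–Krahn inequality without loss.

Section II defines the thresholds. Sections III and IV treat soft thresholding and Bayes optimal DAMP, respectively, and Section V concludes the paper. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for Lebesgue measure, and $x_+=\max(x,0)$. The variable $Z$ is standard Gaussian in $\mathbb R^d$ with density $\phi$, and $\Phi$ is its distribution function for $d=1$. The Fourier transform is $\hat F(x)=\int F(t)e^{-i\langle x,t\rangle}dt$. The unit ball has volume $v_d$, and $j_d$ is the first positive zero of the Bessel function $\mathsf J_{d/2-1}$. Logarithms are natural, and $d$ is fixed in all limits.

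## II. Reconstruction Thresholds of DAMP

### A. Model and State Evolution

A *source* is a nonconstant random variable $X\in\mathbb R^d$ with $\Pr(X=r_\ell)=p_\ell$ for $\ell=1,\dots,L$. Zero probabilities are allowed. The unknown vector $\boldsymbol b\in\mathbb R^N$ consists of $N/d$ independent copies of $X$. We observe $\boldsymbol y=\boldsymbol A\boldsymbol b\in\mathbb R^M$, where $\boldsymbol A$ has i.i.d. $\mathcal N(0,1/M)$ entries and $M/N\to\Delta$.

DAMP applies a Lipschitz denoiser $\eta(\cdot;c)$ to each symbol. Its limiting mean-square error follows the state evolution [11], [12]

$$
\sigma_{t+1}^2=\Psi(\sigma_t^2),\qquad \Psi(\sigma^2)=\frac1d\,\mathrm E\|\eta(X+cZ;c)-X\|^2,\qquad c=\frac{\sigma}{\sqrt\Delta},\tag{1}
$$

with $\sigma_1^2=\mathrm E\|X-\mathrm EX\|^2/d$. As in [1], *perfect reconstruction* means $\sigma_t^2\to0$. For $d=2$, (1) is also the recursion used for complex symbols in [5].

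Soft thresholding DAMP has $d=1$ and $r_1<\dots<r_L$. Its parameters belong to

$$
\mathcal Q=\{\boldsymbol Q:\ -\infty=Q_1<Q_2\le\dots\le Q_L<Q_{L+1}=\infty\}.
$$

Its denoiser is continuous, equals $r_\ell$ on $r_\ell+c[Q_\ell,Q_{\ell+1}]$, and has slope one between these intervals [1, (14)]. Put

$$
g(q)=\mathrm E(q-Z)_+^2,\qquad m(q)=\tfrac12g'(q)=\phi(q)+q\Phi(q).
$$

Both functions are positive and strictly increasing, $g$ is convex, and $g(q)+g(-q)=1+q^2$. With $g(-\infty)=0$, define

$$
R_\ell(\boldsymbol Q)=g(Q_\ell)+g(-Q_{\ell+1}),\qquad R(\boldsymbol p,\boldsymbol Q)=\sum_{\ell=1}^Lp_\ell R_\ell(\boldsymbol Q).\tag{2}
$$

For $\boldsymbol Q\in\mathcal Q$, we have $R_\ell(\boldsymbol Q)=\mathrm E\,\mathrm{dist}(Z,[Q_\ell,Q_{\ell+1}])^2$.

Bayes optimal DAMP uses $\eta(u;c)=\mathrm E[X\mid X+cZ=u]$. Let $f$ be the density of $Y=X+Z$, and let

$$
\mathcal I(X)=\int\frac{\|\nabla f\|^2}{f}
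$$

be the Fisher information of $Y$.

### B. Thresholds

We define

$$
\Delta^{\rm S}(\boldsymbol p)=\inf_{\boldsymbol Q\in\mathcal Q}R(\boldsymbol p,\boldsymbol Q),\qquad \Delta^{\rm B}(X)=1-\frac1d\inf_{c>0}\mathcal I(X/c).\tag{3}
$$

The next lemma collects standard arguments (cf. [5], [13]). It does not need the concavity condition of [1].

**Lemma 1.** Soft thresholding DAMP with parameters $\boldsymbol Q$ gives perfect reconstruction if $\Delta>R(\boldsymbol p,\boldsymbol Q)$, and does not if $\Delta<R(\boldsymbol p,\boldsymbol Q)$. The same holds for Bayes optimal DAMP with the threshold $\Delta^{\rm B}(X)$.

*Proof:* The soft thresholding function is 1-Lipschitz, so

$$
|\eta(r_\ell+cZ;c)-r_\ell|\le c\,\mathrm{dist}(Z,[Q_\ell,Q_{\ell+1}]).
$$

Hence $\Psi(\sigma^2)\le\sigma^2R/\Delta$, which proves success for $\Delta>R$. By [1, (12)], $\Psi(\sigma^2)/\sigma^2\to R/\Delta$ as $\sigma\downarrow0$. Also, $\Psi(\sigma^2)>0$ for $\sigma>0$. If $\Delta<R$, the positive sequence $\sigma_t^2$ therefore increases whenever it is small, and cannot tend to zero.

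In the Bayes optimal case, $\mathrm E[Z\mid Y]=-\nabla f(Y)/f(Y)$ gives Brown's identity $\mathrm E\|X-\mathrm E[X\mid Y]\|^2=d-\mathcal I(X)$. Thus

$$
\Psi(\sigma^2)=\frac{\sigma^2}{\Delta}\Bigl(1-\frac{\mathcal I(X/c)}d\Bigr).
$$

Success follows for $\Delta>\Delta^{\rm B}(X)$. If $\Delta<\Delta^{\rm B}(X)$, some $\sigma>0$ satisfies $\sigma^2<\Psi(\sigma^2)\le\sigma_1^2$. Since $\Psi$ is nondecreasing, $\sigma_t^2\ge\sigma^2$ for all $t$. ∎

We study the worst cases

$$
\Delta_L^{\rm S}=\sup_{\boldsymbol p}\Delta^{\rm S}(\boldsymbol p),\qquad \Delta^{\rm B}_{L,d}=\sup_X\Delta^{\rm B}(X)=1-\frac1d\inf_X\mathcal I(X),\tag{4}
$$

where $X$ ranges over the sources in $\mathbb R^d$ with at most $L$ values. The last equality holds because this class is scale invariant.

## III. Least Favorable Source for Soft Thresholding DAMP

### A. Real Symbols

**Theorem 1.** Let $L\ge2$.

1. There is a strictly increasing $\boldsymbol Q^*\in\mathcal Q$ with $R_1(\boldsymbol Q^*)=\dots=R_L(\boldsymbol Q^*)=\Delta_L^{\rm S}$.

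2. The function $\Delta^{\rm S}(\boldsymbol p)$ has a unique maximizer $\boldsymbol p^*$, given by
$$
p_\ell^*\,m(Q_\ell^*)=p_{\ell-1}^*\,m(-Q_\ell^*)\qquad(\ell=2,\dots,L).\tag{5}
$$
It is symmetric and strictly log-concave. In particular, $\Delta_L^{\rm S}>1-1/L$ for $L\ge3$.

3. We have
$$
\frac{2\pi}{(L+4)^2}\le1-\Delta_L^{\rm S}\le\frac{2\pi}{(L+1)^2}.\tag{6}
$$
The distribution $p_\ell=\frac2{L+1}\sin^2\frac{\pi\ell}{L+1}$ already has $\Delta^{\rm S}(\boldsymbol p)\ge1-2\pi/(L+1)^2$.

*Proof:* See Appendix A. ∎

By the first part, the single parameter vector $\boldsymbol Q^*$ reconstructs every real source with $L$ symbols when $\Delta>\Delta_L^{\rm S}$. The denoiser needs the alphabet but not the probabilities. By the second part, knowing the probabilities does not improve this worst case.

**Example 1 (Small alphabets).** For $L=3$, we have $(Q_2^*,Q_3^*)=(-a,a)$ with $g(a)=2g(-a)$. For $L=4$, we have $(Q_2^*,Q_3^*,Q_4^*)=(-a,0,a)$ with $g(a)=g(-a)+1/2$. The rounded solutions are as follows.

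| $L$ | $a$ | $\boldsymbol p^*$ | $\Delta_L^{\rm S}$ | uniform source |
|---|---|---|---|---|
| 3 | 0.217 | (0.269, 0.463, 0.269) | 0.698 | 0.667 |
| 4 | 0.308 | (0.158, 0.342, 0.342, 0.158) | 0.798 | 0.750 |

### B. Vector Symbols

Theorem 1 also limits convex regularizers that couple the coordinates of a symbol.

**Corollary 1.** Let $n=\lfloor L^{1/d}\rfloor\ge2$, and let the coordinates of $X$ be independent, each with the least favorable distribution on $n$ real symbols. If $\Delta<1-2\pi L^{-2/d}$, then no denoiser $\eta(\cdot;c)=\mathrm{prox}_{cJ}$ with a convex $J:\mathbb R^d\to\mathbb R$ gives perfect reconstruction.

*Proof:* By [13, Theorem 1.1], $\Psi(\sigma^2)/\sigma^2\to\mathrm E\,\mathrm{dist}(Z,\partial J(X))^2/(d\Delta)$ as $\sigma\downarrow0$. The squared distance is at least the sum, over $i$, of the squared distances from $Z_i$ to the projection of $\partial J(X)$ on the $i$th axis.

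Fix all coordinates of $X$ except the $i$th. By monotonicity of $\partial J$, the $n$ possible projections are intervals in increasing order. They are therefore contained in the intervals $[Q_\ell,Q_{\ell+1}]$ of some $\boldsymbol Q\in\mathcal Q$. Each of the $d$ terms thus has mean at least $\Delta_n^{\rm S}\ge1-2\pi L^{-2/d}$. The slope of $\Psi$ at zero exceeds one, and failure follows as in Lemma 1. ∎

## IV. Least Favorable Source for Bayes Optimal DAMP

### A. Sphere Packing Constants

Let $\beta_d^{\rm lat}$ be the largest number of points per unit volume of a lattice in $\mathbb R^d$ with minimum distance one. We call a real, even, continuous, integrable function $F$ *admissible* if

$$
F(t)\le0\ \ (\|t\|\ge1),\qquad \hat F\ge0,\qquad \hat F(0)>0.
$$

Such a function is positive definite, so $|F|\le F(0)$. The Cohn–Elkies bound [8] is $\beta_d^{\rm LP}=\inf_FF(0)/\hat F(0)$. The autocorrelation of a ball of radius $1/2$ shows that $\beta_d^{\rm LP}\le2^d/v_d$.

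In four dimensions, an admissible function is known with $F(0)/\hat F(0)=\beta_d^{\rm lat}$:

- for $d=1$, the function $(1-|t|)_+$, with ratio $1$;
- for $d=2$, the function of [14, Theorem 1.1], with ratio $2/\sqrt3$;
- for $d=8$, the function of [15], with ratio $16$;
- for $d=24$, the function of [16], with ratio $2^{24}$.

The preprint [14] is used only to match the two constants below when $d=2$.

### B. Worst-Case Threshold

Put

$$
K_d(\beta)=\frac{2j_d^2}{\pi^2d^2}\Bigl(\frac{v_d}{\beta}\Bigr)^{2/d}.
$$

**Theorem 2.** For every fixed $d\ge1$, as $L\to\infty$,

$$
\bigl(K_d(\beta_d^{\rm LP})-o(1)\bigr)\frac{\log L}{L^{2/d}}\ \le\ 1-\Delta^{\rm B}_{L,d}\ \le\ \bigl(K_d(\beta_d^{\rm lat})+o(1)\bigr)\frac{\log L}{L^{2/d}}.\tag{7}
$$

The two constants coincide for $d\in\{1,2,8,24\}$.

The theorem follows from a converse and a construction.

**Proposition 1.** Let $F$ be admissible and $\beta=F(0)/\hat F(0)$. Every source with at most $L$ values satisfies

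$$
\frac{\mathcal I(X)}{\log(1/\mathcal I(X))}\ge(1-o(1))\,\frac{j_d^2}{\pi^2}\Bigl(\frac{v_d}{\beta L}\Bigr)^{2/d}\tag{8}
$$

as $\mathcal I(X)\to0$, uniformly in $X$ and $L$.

*Proof:* See Appendix B. ∎

For the construction, let $\psi(x)$ be proportional to $\|x\|^{1-d/2}\mathsf J_{d/2-1}(j_d\|x\|)$ in the unit ball and zero outside, with $\int\psi^2=1$. This is the first Dirichlet eigenfunction of the ball, and $\int\|\nabla\psi\|^2=j_d^2$.

**Proposition 2.** Let $\Gamma$ be a lattice with minimum distance one and $\beta$ points per unit volume. For large $\omega$, put

$$
\Lambda=\{x:\langle x,\omega t\rangle\in2\pi\mathbb Z\ \text{ for all }t\in\Gamma\},\qquad T=\omega^{-5}e^{\omega^2/2},
$$

and let $\Pr(X=x)\propto\psi(x/T)^2$ for $x\in\Lambda$. Then $X$ has at most $\beta^{-1}v_d(T+1)^d(\omega/2\pi)^d$ values, and $T^2\mathcal I(X)\to4j_d^2$ as $\omega\to\infty$.

*Proof:* See Appendix C. ∎

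*Proof of Theorem 2:* Take $\beta=\beta_d^{\rm lat}$ in Proposition 2, and choose $\omega$ so that the bound on the number of values equals $L$. Then $\omega^2\sim2\log T\sim(2/d)\log L$, and

$$
\mathcal I(X)\sim\frac{4j_d^2}{T^2}\sim\frac{j_d^2\omega^2}{\pi^2}\Bigl(\frac{v_d}{\beta L}\Bigr)^{2/d}\sim dK_d(\beta)\frac{\log L}{L^{2/d}}.
$$

With (4), this gives the upper bound in (7).

For the lower bound, it suffices to consider sources with $\mathcal I(X)\le L^{-2/d}(\log L)^2$. They satisfy $\log(1/\mathcal I(X))\ge(2/d-o(1))\log L$. Insert this in (8) and take the infimum over $F$. ∎

In every dimension, Bayes optimal DAMP thus saves a fraction of order $L^{-2/d}\log L$ of the measurements for all sources. The convex denoisers of Corollary 1 cannot guarantee more than $2\pi L^{-2/d}$.

### C. Examples

**Example 2 (Real symbols).** Since $j_1=\pi/2$ and $v_1=2$,

$$
1-\Delta_{L,1}^{\rm B}\sim\frac{2\log L}{L^2}.
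$$

Equally spaced symbols with squared-cosine probabilities are asymptotically least favorable. Every equiprobable source has $\Delta^{\rm B}\le\Delta^{\rm S}=1-1/L$, so none is least favorable for large $L$.

**Example 3 (Complex symbols).** With $j_2\approx2.405$,

$$
1-\Delta_{L,2}^{\rm B}\sim\frac{\sqrt3\,j_2^2}{4\pi}\,\frac{\log L}{L}\approx0.797\,\frac{\log L}{L}.
$$

This is attained by the points of a hexagonal lattice in a disk, weighted by $\mathsf J_0^2$. Without [14], the elementary bound $\beta_2^{\rm LP}\le4/\pi$ still gives the lower constant $j_2^2/8\approx0.723$.

**Example 4 (Dimensions 8 and 24).** The constants are approximately $0.0915$ and $0.0127$. They are attained by the $E_8$ and Leech lattices, each of which is similar to its dual.

## V. Conclusion

We have characterized the least favorable real source for soft thresholding DAMP and obtained parameters that cover all distributions at once. For Bayes optimal DAMP, we have determined the order of the worst-case saving in every dimension and its leading constant in dimensions 1, 2, 8, and 24. The existence and value of the constant in other dimensions remain open, as does the exact least favorable source for Bayes optimal DAMP at finite $L$.

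## Appendix A: Proof of Theorem 1

### A. Saddle Point

Regard (2) as a function of an unconstrained $(Q_2,\dots,Q_L)\in\mathbb R^{L-1}$. The function $\max_\ell R_\ell$ is convex and is at least $(1+Q_k^2)/2$ for each $2\le k\le L$. It therefore has a minimizer $\boldsymbol Q^*$. Let $\delta$ be the minimum value.

The optimality condition gives a probability vector $\boldsymbol p^*$, supported on the indices with $R_\ell(\boldsymbol Q^*)=\delta$, such that $\sum_\ell p_\ell^*\nabla R_\ell(\boldsymbol Q^*)=0$. This equation is (5). Since $m>0$, all $p_\ell^*$ are positive. Hence $R_\ell=\delta$ for every $\ell$, and this argument applies to every minimizer.

At the origin, $\max_\ell R_\ell\le1$ and $R_1=1/2$. If $\delta\ge1$, the origin would be a minimizer with $R_1\ne\delta$. Thus $\delta<1$. For $2\le\ell\le L-1$,

$$
g(-Q_{\ell+1}^*)=\delta-g(Q_\ell^*)<1+(Q_\ell^*)^2-g(Q_\ell^*)=g(-Q_\ell^*),
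$$

so $\boldsymbol Q^*$ is strictly increasing.

For every $\boldsymbol p$, we have $\Delta^{\rm S}(\boldsymbol p)\le R(\boldsymbol p,\boldsymbol Q^*)=\delta$. Equality holds exactly when $\boldsymbol Q^*$ minimizes the convex function $R(\boldsymbol p,\cdot)$ on $\mathcal Q$. As $\boldsymbol Q^*$ is an interior point, this is equivalent to (5), which determines $\boldsymbol p$. Hence $\delta=\Delta_L^{\rm S}$ and $\boldsymbol p^*$ is the unique maximizer.

Uniqueness implies symmetry. Strict log-concavity holds because $m(-q)/m(q)$ is strictly decreasing. For uniform $\boldsymbol p$, the origin is stationary and gives $1-1/L$. This proves parts 1 and 2.

### B. Upper Bound in (6)

Write $g(q)=(1+q^2)/2+k(q)$ and $\kappa=\sqrt{2/\pi}$. The function $k$ is odd, with $k'(q)=\mathrm E|q-Z|\ge k'(0)=\kappa$ and $k'''=2\phi\le\kappa$. For $q\ge0$, this and $g(-q)\ge0$ give

$$
\kappa q\le k(q)\le\min\{\kappa q+\kappa q^3/6,\ (1+q^2)/2\}.\tag{9}
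$$

It follows that

$$
k(q)^2\le\kappa^2q^2+q^4/4.\tag{10}
$$

Indeed, for $q^2\le2$, use the first upper bound and $7\kappa^2/18<1/4$. For $q^2\ge2$, use the second and $5/8<\kappa^2$.

For real $u$ and $w$, put $s=u+w$ and $e=u-w$. Then

$$
u^2g(q)+w^2g(-q)-\frac{u^2+w^2}2+\kappa^2(u-w)^2=\frac{q^2}4s^2+k(q)se+\Bigl(\frac{q^2}4+\kappa^2\Bigr)e^2.
$$

This quadratic form is nonnegative by (10).

Let $u_\ell=\sqrt{2/(L+1)}\sin\frac{\pi\ell}{L+1}$ and $p_\ell=u_\ell^2$. Apply the inequality with $(u,w,q)=(u_\ell,u_{\ell-1},Q_\ell)$ and sum over $\ell=2,\dots,L$. Since $u_0=u_{L+1}=0$ and $\kappa^2>1/2$, every $\boldsymbol Q$ satisfies

$$
R(\boldsymbol p,\boldsymbol Q)\ge1-\kappa^2\sum_{\ell=1}^{L+1}(u_\ell-u_{\ell-1})^2=1-4\kappa^2\sin^2\frac{\pi}{2(L+1)}\ge1-\frac{2\pi}{(L+1)^2}.
$$

### C. Lower Bound in (6)

Put $\varepsilon=1-\delta$ and $a=Q_L^*$. From $g(-Q_2^*)=\delta=g(a)$, we get $Q_2^*=-a$. By (9), $g(0.5)>1$ and $g(0.3)<0.79$. Thus $a<0.5$. If $a<0.3$, then $\varepsilon>0.21>2\pi/36$, and the claim holds. We may therefore assume $0.3\le a<0.5$.

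For $2\le\ell\le L-1$, put $x=Q_\ell^*$, $y=Q_{\ell+1}^*$, and $s=y-x\le2a$. The equation $R_\ell(\boldsymbol Q^*)=1-\varepsilon$ reads

$$
\varepsilon+xy+s^2/2=k(y)-k(x)\ge\kappa s.
$$

Hence $\varepsilon+xy\ge s(\kappa-s/2)>0$, and

$$
\arctan\frac y{\sqrt\varepsilon}-\arctan\frac x{\sqrt\varepsilon}=\arctan\frac{\sqrt\varepsilon\,s}{\varepsilon+xy}\le\frac{\sqrt\varepsilon}{\kappa-s/2}\le\frac{\sqrt\varepsilon}\kappa\Bigl(1+\frac s{2(\kappa-a)}\Bigr).
$$

Now sum over $\ell$. The steps $s$ add up to $2a$, and the left side telescopes to $2\arctan(a/\sqrt\varepsilon)\ge\pi-2\sqrt\varepsilon/a$. We obtain

$$
\sqrt{\frac{2\pi}\varepsilon}\le L-2+\frac a{\kappa-a}+\frac{2\kappa}a.
$$

The sum of the last two terms is convex in $a$ and is below $6$ at $a=0.3$ and $a=0.5$. The right side is thus at most $L+4$. ∎

## Appendix B: Proof of Proposition 1

Write $\mathcal I(X)=e^{-\omega^2}$ with $\omega\ge1$. In this appendix, $o(1)$ refers to $\omega\to\infty$ and is uniform in $X$, $L$, and $y$.

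### A. Spectral Gap of the Posterior

Put $a_\ell=\Pr(X=r_\ell\mid Y=y)$ and $z_\ell=y-r_\ell$, and define

$$
\chi_y(t)=\mathrm E\bigl[e^{i\langle t,Z\rangle}\mid Y=y\bigr]=\sum_\ell a_\ell e^{i\langle t,z_\ell\rangle}.
$$

**Lemma 2.** For $\|t\|\le\omega$,

$$
\mathrm E\bigl|\chi_Y(t)-e^{-\|t\|^2/2}\bigr|\le2e^{-(\omega-\|t\|)^2/2}.\tag{11}
$$

*Proof:* The density $f$ extends to an entire function. Since $\phi(x-it)=\phi(x)e^{i\langle x,t\rangle+\|t\|^2/2}$, we have $f(y-it)=e^{\|t\|^2/2}f(y)\chi_y(t)$. The left side of (11) therefore equals

$$
e^{-\|t\|^2/2}\int|f(y-it)-f(y)|\,dy.\tag{12}
$$

Write $t=\|t\|\xi$ with a unit vector $\xi$, and put

$$
n(s)=\int|\partial_\xi f(y-is\xi)|\,dy.
$$

The Cauchy–Schwarz inequality gives $n(0)\le\sqrt{\mathcal I(X)}=e^{-\omega^2/2}$. Differentiating each Gaussian component gives $n(s)\le(1+s)e^{s^2/2}$ for $s\ge0$.

For any measurable $w$ with $|w|\le1$, the function $\zeta\mapsto\int w(y)\,\partial_\xi f(y-\zeta\xi)\,dy$ is entire. By translation invariance, its modulus is at most $n(\operatorname{Im}\zeta)$. Apply the three-lines theorem on $0\le\operatorname{Im}\zeta\le\omega$ and take the supremum over $w$. For $0\le s\le\omega$, this gives

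$$
n(s)\le n(0)^{1-s/\omega}\,n(\omega)^{s/\omega}\le(1+\omega)e^{-\omega^2/2+\omega s}.
$$

The integral in (12) is at most $\int_0^{\|t\|}n(s)\,ds\le2e^{-\omega^2/2+\omega\|t\|}$, which proves (11). ∎

### B. Volume of the Typical Outputs

Put $\Omega=\omega-\sqrt\omega$ and $\gamma=(2v_d\omega^de^{-\omega/2})^{1/2}=o(1)$. Define

$$
S=\Bigl\{y:\int_{\|t\|\le\Omega}\bigl|\chi_y(t)-e^{-\|t\|^2/2}\bigr|\,dt\le\gamma\Bigr\}.
$$

By Lemma 2, this integral has mean at most $\gamma^2$ at $y=Y$. Markov's inequality gives $\Pr(Y\notin S)\le\gamma$.

Fix $y\in S$. Since $|\chi_y|\le1$, we have $\int_{\|t\|\le\Omega}|\chi_y|^2\le\pi^{d/2}+2\gamma$. The sign conditions on $F$ and $\hat F$ now yield

$$
\begin{aligned}
\Omega^d\hat F(0)\sum_\ell a_\ell^2&\le\Omega^d\sum_{\ell,k}a_\ell a_k\hat F\bigl(\Omega(z_\ell-z_k)\bigr)\\
&=\int F(t/\Omega)|\chi_y(t)|^2dt\ \le\ F(0)(\pi^{d/2}+2\gamma).
\end{aligned}\tag{13}
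$$

On the other hand, Fourier inversion gives

$$
\sum_\ell a_\ell\phi(z_\ell)=(2\pi)^{-d}\int e^{-\|t\|^2/2}\chi_y(t)\,dt=(4\pi)^{-d/2}+o(1).\tag{14}
$$

Here we used the definition of $S$ on $\|t\|\le\Omega$ and $|\chi_y|\le1$ elsewhere. Applying the Cauchy–Schwarz inequality to (14) and using (13), we obtain

$$
\sum_{\ell=1}^L\phi(y-r_\ell)^2\ge(1-o(1))\frac{\omega^d}{(4\pi)^d\pi^{d/2}\beta}\qquad(y\in S).
$$

The left side integrates over $\mathbb R^d$ to $L(4\pi)^{-d/2}$. Hence

$$
|S|\le V,\qquad V=(1+o(1))\,\beta L\Bigl(\frac{2\pi}\omega\Bigr)^d.\tag{15}
$$

### C. Faber–Krahn Inequality

The Faber–Krahn inequality [17] states that $\int\|\nabla w\|^2\ge j_d^2(v_d/|U|)^{2/d}\int w^2$ for every bounded open set $U$ and every $w\in H_0^1(U)$.

Let $u=\sqrt f$, and choose $s>0$ with $s^2=\sqrt\gamma/V$. The set $U=\{u>s\}$ is bounded and open, and $w=(u-s)_+$ belongs to $H_0^1(U)$. Since $|S|\le V$ and $\int_{S^c}u^2\le\gamma$,

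$$
|U|\le V+\gamma/s^2=(1+\sqrt\gamma)V,\qquad \int\min(u,s)^2\le s^2V+\gamma=\sqrt\gamma+\gamma.
$$

As $w=u-\min(u,s)$ and $\int u^2=1$, the second bound gives $\int w^2\ge1-o(1)$. Therefore

$$
\mathcal I(X)=4\int\|\nabla u\|^2\ge4\int\|\nabla w\|^2\ge(4-o(1))\,j_d^2\Bigl(\frac{v_d}V\Bigr)^{2/d}.
$$

Substituting (15) and $\omega^2=\log(1/\mathcal I(X))$ gives (8). ∎

## Appendix C: Proof of Proposition 2

A fundamental cell of $\Lambda$ has volume $\alpha=\beta(2\pi/\omega)^d$ and can be chosen with diameter $O(1/\omega)$. For large $\omega$, the ball of radius $T$ thus contains at most $v_d(T+1)^d/\alpha$ lattice points, as claimed. Write $\Pr(X=x)=\lambda\alpha\psi(x/T)^2$. Convergence of Riemann sums gives $\lambda\sim T^{-d}$.

For a function $h$ of $z\in\mathbb R^d$, define

$$
\nu_y[h]=\alpha\sum_{x\in\Lambda}\phi(x-y)h(x-y).
$$

Let $P$ be a fixed polynomial of degree at most four. Poisson summation expresses $\nu_y[P]$ as a sum over $\omega\Gamma$, whose nonzero points have norm at least $\omega$. Uniformly in $y$,

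$$
\nu_y[P]=\mathrm EP(Z)+O(\omega^4e^{-\omega^2/2})=\mathrm EP(Z)+o(1/T).\tag{16}
$$

Now put $y=Tw$ and $h(z)=\psi(w+z/T)$. Then $f(y)=\lambda\nu_y[h^2]$ and $\nabla f(y)=\lambda\nu_y[h^2z]$. Hence

$$
T^2\mathcal I(X)=\lambda T^d\int G(w)\,dw,\qquad G(w)=\frac{T^2\|\nu_y[h^2z]\|^2}{\nu_y[h^2]}.\tag{17}
$$

*1) Pointwise limit:* Let $\|w\|<1$, so that $\psi(w)>0$. The function $\psi^2$ has a Lipschitz gradient on $\mathbb R^d$, and so

$$
h(z)^2=\psi(w)^2+\frac2T\psi(w)\langle\nabla\psi(w),z\rangle+O\Bigl(\frac{\|z\|^2}{T^2}\Bigr).
$$

By (16), $\nu_y[h^2]\to\psi(w)^2$ and $T\nu_y[h^2z]\to2\psi(w)\nabla\psi(w)$. Thus $G(w)\to4\|\nabla\psi(w)\|^2$.

*2) Uniform bound:* Let $\bar h=\nu_y[h]/\nu_y[1]$. Since $\psi$ is Lipschitz, $|h(z)-\bar h|\le C(1+\|z\|)/T$. The Cauchy–Schwarz inequality gives $\bar h^2\nu_y[1]\le\nu_y[h^2]$, and hence $\nu_y[(h+\bar h)^2]\le4\nu_y[h^2]$. We decompose

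$$
\nu_y[h^2z]=\nu_y[(h+\bar h)(h-\bar h)z]+\bar h^2\nu_y[z].
$$

The first term is $O(\nu_y[h^2]^{1/2}/T)$ by Cauchy–Schwarz and the moment bounds (16). The second is of the same order because $\bar h$ is bounded and $\nu_y[z]=o(1/T)$. Therefore $G$ is bounded uniformly in $w$ and large $\omega$.

*3) Outer region:* The shell $1\le\|w\|\le1+2\omega/T$ has vanishing volume, so its contribution to (17) tends to zero. Beyond the shell, use $\|\nabla f\|^2/f\le f\,\mathrm E[\|Z\|^2\mid Y=y]$. Since $\|Y\|>T+2\omega$ implies $\|Z\|>2\omega$,

$$
\int_{\|y\|>T+2\omega}\frac{\|\nabla f\|^2}f\le\mathrm E\bigl[\|Z\|^2\mathbf 1_{\{\|Z\|>2\omega\}}\bigr]=O(e^{-3\omega^2/2})=o(T^{-2}).
$$

Dominated convergence on the unit ball now gives $T^2\mathcal I(X)\to4\int\|\nabla\psi\|^2=4j_d^2$. ∎
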